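# Invariant Representations Compose from Nearly Linearly Many Random Combinations

Claude

*Autonomous unpublished manuscript*

## Abstract

An input with $m$ factors, each drawn from one of $d$ domains, can appear in $d^m$ combinations. Nearly linearly many random combinations are known to determine all others when the factors contribute additively. We show that additivity is unnecessary if each factor has a domain-invariant representation. The representations may be unknown and non-invertible, the label may be any function of them, and the loss may be any bounded metric. With $O(d(m\log m+\log d))$ random training combinations, the error on every combination is at most $(md)^{O(\log m)}$ times the largest training error. For fixed $d$, we reduce this factor to a polynomial in $m$ using $m^{1+o(1)}$ random combinations. Neither bound depends on the dimension of the representations or the complexity of the predictor. For arbitrary training designs and fixed $m$, we characterize the factor up to a polynomial by the size of the solutions to an integer linear system.

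## 1 Introduction

Many prediction problems combine several sources of variation. A robot handles objects of different kinds with different tools. A document reader relates fields that were written in different scripts. A screening model scores compounds from different libraries against cell lines from different laboratories. If there are $m$ factors with $d$ domains each, labels can be collected for only a small share of the $d^m$ combinations. Predicting well on the rest is called *compositional generalization*.

The standard solution is to assume that the factors contribute additively. Linear algebra then determines which unseen combinations can be predicted, and $O(md+d\log d)$ random combinations determine all of them (Mahajan et al., 2025). Additivity excludes labels as simple as whether two fields agree. The guarantees we know of that allow interactions restrict their form, or treat only two factors.

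*Domain-invariant representations* offer a different kind of structure. Here, each factor has some content whose distribution is the same in all of its domains, and the label is an unrestricted function of these contents. We ask: How many random combinations are needed under this assumption? How much can an error on them grow on the others? Uniform convergence over combinations does not answer either question. It requires a number of combinations that grows with the complexity of the predictor, and it controls only their average.

First, we show that the designs that suffice for additive models can fail completely. We define the *height* of a design and prove that it bounds the number of labeled examples from below.

Second, we show that height is the only obstruction, up to a polynomial for fixed $m$. We complete two non-invertible representations so that they differ by an invertible map in each domain. Errors then propagate along words in a product of free groups, and we construct short words.

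Finally, we prove our main result (Theorem 4). Nearly linearly many random combinations suffice for arbitrary interactions. The growth in error is polynomial when either $m$ or $d$ is fixed, and quasi-polynomial in general.

## 2 Background

Let $m,d\ge2$. Factor $k\in[m]$ takes values in a space $\mathcal X_k$ and has $d$ *domains*, which are distributions $P_{k,1},\dots,P_{k,d}$. Their supports may be disjoint. A *combination* $e\in[d]^m$ generates inputs from $P_e=\bigotimes_kP_{k,e_k}$. Labels are observed for the combinations in a nonempty *design* $E\subseteq[d]^m$, and we write $N=|E|$. A *random design* of size $N$ consists of $N$ independent uniform draws from $[d]^m$.

Labels lie in a separable metric space $(\mathcal Y,\ell)$ with $\ell\le1$. This includes classification with the zero-one loss. We define the risk and the disagreement on $e$ by
$$R_e(h)=\mathbb E_e[\ell(h(X),Y)],\qquad D_e(h,h')=\mathbb E_e[\ell(h(X),h'(X))].$$
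Constants hidden by $O(\cdot)$ are absolute unless stated otherwise, and $\log$ has base two.

### 2.1 Additive models

Let $\chi_e\in\{0,1\}^{md}$ concatenate the one-hot encodings of $e_1,\dots,e_m$. An additive function of the combination is a linear function of $\chi_e$. Its values on $E$ determine it everywhere exactly when every $\chi_t$ lies in the real span of $\{\chi_e:e\in E\}$.

By counting dimensions, this requires $N\ge m(d-1)+1$. A random design also needs $N=\Omega(d\log d)$ to contain every domain.

### 2.2 Invariant representations

We study hypotheses of the form
$$h(x)=f(\phi_1(x_1),\dots,\phi_m(x_m)),$$
where the *representations* $\phi_k:\mathcal X_k\to\mathcal Z_k$ and the *head* $f$ are arbitrary measurable maps.

**Definition 1.** The hypothesis $h$ is *invariant* if, for each $k$, the law of $\phi_k(X_k)$ is the same under $P_{k,1},\dots,P_{k,d}$.

**Definition 2.** The *transfer constant* $K(E)$ is the least number such that
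$$\max_{t\in[d]^m}D_t(h,h')\le K(E)\max_{e\in E}D_e(h,h')$$
for all spaces, domains and losses as above, and all invariant $h,h'$. It is infinite if there is no such number.

The two hypotheses may use different representation spaces. The transfer constant depends only on the design, and adding combinations cannot increase it. We treat approximate invariance in Section 5.1.

## 3 Related work

Additive structure underlies the extrapolation results of Dong and Ma (2023) and Lachapelle et al. (2023). Mahajan et al. (2025) characterize extrapolation for additive energy models by an affine hull, and prove the bound on random combinations quoted above for an exact fit.

Simchowitz et al. (2023) give the closest finite-sample result with general interactions. They also use product domains, and treat two factors with two domains each, bilinear labels and decaying spectra. They assume domination of covariances, which is weaker than invariance, so their theorem and ours do not imply each other. Other approaches assume a known composition function (Wiedemer et al., 2023), a given interaction basis (Yi et al., 2026), or ridge functions with pre-additive noise (Šola et al., 2026). Integer lattices govern uniqueness in rank-one tensor completion (Kahle et al., 2017). We know of no earlier bound on error growth for unrestricted interactions among three or more factors from nearly linearly many random combinations.

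Our proofs use ideas from several other areas. Bene Watts et al. (2018) and Bene Watts and Helton (2023) analyze entangled XOR games by multiplying constraints as noncommuting words and rearranging them one player at a time. The commutator argument in Lemma 2 is a quantitative form of one used for subdirect products (Bridson et al., 2013) and for diameters of product groups (Babai and Seress, 1992). We also use min-hashing (Broder, 1997), the doubling argument of Babai and Szemerédi (1984), and filling by rescaling in nilpotent groups (Gromov, 1996; Young, 2013). For the last of these, we need and prove an explicit dependence on the nilpotency class.

## 4 Limitations of additive coverage

We begin with a design that is sufficient for additive models and insufficient for invariant ones.

**Example 1 (Half fraction).** Let $m=3$, $d=2$ and $E=\{111,122,212,221\}$. The vectors $\chi_e$ span all eight combinations over the reals. In domain $i$, let each factor be $(i,z)$ for a uniform bit $z$, and let the head be the parity of three bits. The representations $\phi_k(i,z)=z$ and $\phi'_k(i,z)=z\oplus\mathbb 1[i=2]$ are both invariant. The two hypotheses always agree on $E$ and always disagree on the other four combinations.

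The unseen combinations in this example require fractional coefficients. This leads to the following quantity.

**Definition 3.** The *height* $b(E)$ is the least integer $b$ such that every $t\in[d]^m$ satisfies
$$\chi_t=\sum_{e\in E}\theta_e\chi_e\quad\text{for some integers }|\theta_e|\le b.$$
It is infinite if there is no such $b$.

**Theorem 1.** *Every design satisfies $K(E)\ge b(E)/2$. Moreover, for each integer $1\le b\le b(E)$, there are domains and two invariant binary hypotheses with the following property. Any learner that receives at most $b/2$ noiseless labeled examples from combinations in $E$ has expected zero-one error at least $1/8$ on some combination, for one of the two hypotheses. This holds even if the learner knows the domains and both hypotheses.*

The proof is in Appendix A.1. Finite height implies the spanning condition of Section 2.1, so $\Omega(d(m+\log d))$ random combinations are necessary.

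## 5 A bound for arbitrary interactions

We now bound the transfer constant from above. Relabel the domains so that $o=(1,\dots,1)\in E$. Let $F_k$ be the free group on the *letters* $a_{k,2},\dots,a_{k,d}$, and put $a_{k,1}=1$. Let $G=F_1\times\dots\times F_m$. We identify $F_k$ with the elements of $G$ that are trivial outside coordinate $k$.

A combination $e$ defines $a_e=(a_{1,e_1},\dots,a_{m,e_m})\in G$. A *training word* of length $L$ is a product of $L$ elements $a_e^{\pm1}$ with $e\in E$.

**Lemma 1.** *If every letter $a_{k,i}\in G$ equals a training word of length at most $L$, then $K(E)\le2mL+1$.*

*Proof.* Let $h=f\circ\phi$ and $h'=f'\circ\phi'$ be invariant. The law of $\phi(X)$ is one product measure, shared by all combinations. Finite unions of rectangles are dense in this measure. Hence $f$ can be approximated in expected loss by a function of finite partitions of the $\mathcal Z_k$, simultaneously on all combinations. Quantization preserves invariance, and the same applies to $f'$. We may therefore assume that all representation spaces are finite.

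Let $\pi_{k,i}$ be the joint law of $(\phi_k,\phi'_k)$ under $P_{k,i}$. Its marginals do not depend on $i$. Realize them by maps $\alpha_k,\alpha'_k$ on $[0,1)$ whose level sets are half-open intervals. Divide each $\alpha_k^{-1}(z)$, and each $(\alpha'_k)^{-1}(z')$, into subintervals of lengths $\pi_{k,i}(z,z')$. Translating corresponding subintervals gives a measure-preserving bijection $T_{k,i}$ of $[0,1)$ such that, for uniform $U$,
$$(\alpha_k(U),\ \alpha'_k(T_{k,i}U))\sim\pi_{k,i}.$$
After replacing $\alpha'_k$ by $\alpha'_k\circ T_{k,1}$ and $T_{k,i}$ by $T_{k,1}^{-1}T_{k,i}$, we may assume that $T_{k,1}$ is the identity. These bijections define a measure-preserving action $g\mapsto T_g$ of $G$ on $[0,1)^m$.

Put $v=f\circ\alpha$ and $v'=f'\circ\alpha'$, and let $D$ denote expected loss under the uniform measure on $[0,1)^m$. Since the factors are independent,
$$D_e(h,h')=D(v,\ v'\circ T_{a_e})\quad\text{for every }e\in[d]^m.$$
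Define $\psi(g)=D(v',v'\circ T_g)$. The triangle inequality and preservation of measure give $\psi(gg')\le\psi(g)+\psi(g')$ and $\psi(g^{-1})=\psi(g)$.

Let $\epsilon=\max_{e\in E}D_e(h,h')$. Then $\psi(a_e)\le D_o+D_e\le2\epsilon$ for $e\in E$. Every $a_t$ is a training word of length at most $mL$, so $D_t\le D_o+\psi(a_t)\le(2mL+1)\epsilon$. ∎

Integer linear algebra produces a word with the right exponent sums in each coordinate. Its letters are generally in the wrong order, and correcting one coordinate disturbs the others. We show that these disturbances become deeper commutators at each step, until they can be removed at no further cost to other coordinates.

**Definition 4.** Write $[x,y]=x^{-1}y^{-1}xy$ and fix $c\ge2$. A *$c$-fold commutator* is any bracketing of $c$ entries, such as $[[u_1,u_2],u_3]$. A *formula of depth $0$* is a word in the letters of one $F_k$. A *formula of depth $j+1$* is a product of $c$-fold commutators whose entries are formulas of depth $j$. The *length* of a formula is its number of letters after expanding all brackets, without cancellation.

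Formulas of a given depth are closed under products and inverses, since $[x,y]^{-1}=[y,x]$. By induction on $j$, substituting depth-one formulas for the letters of a depth-$j$ formula gives a formula of depth $j+1$.

**Lemma 2.** *Let $c\ge2$, $J\ge0$ and $B\ge1$. Assume the following.*

1. *For every letter $a_{k,i}$, there is a training word $W$ of length at most $B$ such that each coordinate of $W^{-1}a_{k,i}$ has a depth-one formula of length at most $B$.*
2. *For every $k$, the set $[m]\setminus\{k\}$ is a union of at most $c^J$ sets $S$ with the following property. For every $i$, some training word of length at most $2d$ equals $a_{k,i}$ in coordinate $k$ and is trivial on $S$.*

*Then $K(E)\le5md(2mB)^J$.*

The proof is in Appendix A.2. Taking $c=2$ gives a bound for every design.

**Theorem 2.** *Every design of finite height satisfies*
$$K(E)\le5md\,\big(4mN^2b(E)\big)^{\lceil\log(m-1)\rceil}.$$

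*Proof sketch.* Definition 3 gives words with the right exponent sums, and sorting their letters verifies the first condition of Lemma 2. Finite height also forces the domains of any two factors to be connected through training combinations. Paths in this graph verify the second condition with singleton sets. See Appendix A.3 for the full proof. ∎

For fixed $m$, Theorems 1 and 2 show that the transfer constant is polynomial in $N$ exactly when the height is. For three factors, they determine it up to a factor of $O(dN^2)$, however large the height.

### 5.1 Incorporating learned representations

A learned representation is only approximately invariant. Let $q_{k,i}$ be the law of $\phi_k$ under $P_{k,i}$, and define the *invariance defect*
$$\nu(\phi)=\sum_{k=1}^m\max_i\mathrm{TV}(q_{k,i},q_{k,1}).$$
Let $\lambda=\inf_{h^*}\max_tR_t(h^*)$, where the infimum is over invariant hypotheses. The next bound has the three-term form of Ben-David et al. (2010).

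**Theorem 3.** *Let $K=K(E)<\infty$. For every hypothesis $h=f\circ\phi$ and every $t\in[d]^m$,*
$$R_t(h)\le K\max_{e\in E}R_e(h)+(K+1)\,\nu(\phi)+(K+1)\,\lambda.$$

The first two terms can be estimated from training data. The last depends only on the problem, so it cannot increase during training. It therefore suffices to minimize training risk plus an invariance penalty, as in domain-adversarial learning (Ganin et al., 2016).

**Corollary 1.** *Let $K=K(E)<\infty$, and let $\mathcal H$ be a finite class whose representations take at most $r$ values per factor. Suppose that $Y=h^*(X)$ for an invariant $h^*\in\mathcal H$. Draw*
$$n\ge\frac{36m^2(K+1)^2}{\epsilon^2}\left(r+\ln\frac{(2N+md)|\mathcal H|}{\delta}\right)$$
*examples from each training combination, and let $\hat h$ minimize the empirical version of $\max_{e\in E}R_e(h)+\nu(\phi)$ over $\mathcal H$. With probability at least $1-\delta$, we have $R_t(\hat h)\le\epsilon$ for all $d^m$ combinations $t$.*

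Both statements are proved in Appendix A.4.

## 6 Random designs

We now state our main result.

**Theorem 4.** *There is an absolute constant $C$ such that a random design $E$ of size $N$ satisfies the following.*

*(a) If $N\ge Cd\,(m\log m+\log(d/\delta))$, then $K(E)\le(md)^{C\log m}$ with probability at least $1-\delta$.*

*(b) For each fixed $d$, there is $N_0(m)=m^{1+o(1)}$ such that, if $N\ge N_0(m)$, then $K(E)\le m^C$ with probability $1-o(1)$ as $m\to\infty$.*

By Section 4, the number of combinations is optimal up to a factor of $O(\log m)$ in (a) and $m^{o(1)}$ in (b). Together with Corollary 1, part (b) gives accuracy on exponentially many combinations from a number of examples that is polynomial in $m$, $r$, $\log|\mathcal H|$ and $1/\epsilon$.

To prove (b), we need the depth $J$ in Lemma 2 to be constant. We achieve this by letting $c$ grow slowly with $m$. For a free group $F$, write $\gamma_1=F$ and $\gamma_{j+1}=[\gamma_j,F]$ for the lower central series. Congruence modulo $\gamma_c$ in $G$ is taken coordinatewise. We let $o$ be the first draw of the design.

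**Lemma 3.** *Let $s\ge1$ be an integer such that the products of at most $s$ elements $a_e$, $e\in[d]^m$, take fewer than $2^s$ values modulo $\gamma_c$. There is an absolute $C_0$ such that, if $N\ge C_0(s+d\log(d/\delta))$, then with probability at least $1-\delta$ every letter is congruent modulo $\gamma_c$ to a training word of length at most $8ms$.*

**Lemma 4.** *In a free group of rank at most $d$, every element of $\gamma_c$ of word length at most $n$ has a depth-one formula of length at most $d^{O(c^5)}n^3$.*

The proofs are in Appendices A.5 and A.6. It is essential that the exponent of $n$ in Lemma 4 does not depend on $c$.

*Proof sketch of Theorem 4.* Part (a) follows from Lemmas 2 and 3 with $c=2$. For (b), take $c\approx(\log_dm)^{1/5}$. Lemmas 3 and 4 verify the first condition of Lemma 2 with $B=m^{O(1)}$. A group of $d$ random combinations agrees on a constant fraction of the factors, so about $\log m$ sets suffice for the second condition. Since $c^6$ grows faster than $\log m$, we may take $J=6$. See Appendix A.7 for the full proof. ∎

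## 7 Discussion

We have shown that, under invariance, unrestricted interactions require almost no more random combinations than additive models do. The designs that work are not the same. Invariance requires spanning over the integers, and the size of the coefficients governs the number of examples.

Our results have three limitations. When $m$ and $d$ grow together, our bound on the transfer constant is only quasi-polynomial, and we do not know whether this is necessary. The constants are large, particularly in Theorem 4(b), and we do not give an efficient algorithm for the objective in Corollary 1. Finally, we assume that the factors are independent within each combination. Extending the analysis to dependent contents remains open.

## A Proofs

### A.1 Proof of Theorem 1

Fix $1\le b\le b(E)$. Choose $t$ such that $\chi_t$ has no integer expression with all $|\theta_e|\le b-1$, and let
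$$S=\Big\{\sum_{e\in E}\theta_e\chi_e:\ \theta\in\{0,\dots,b-1\}^E\Big\}\subset\mathbb Z^{md}.$$
Then $S$ and $S+\chi_t$ are disjoint. For $e\in E$, every point of $S$ lies in a progression of $b$ points of $S$ with difference $\chi_e$. Hence $|S\setminus(S+\chi_e)|\le|S|/b$, and
$$\frac{|S\,\triangle\,(S+\chi_e)|}{|S\cup(S+\chi_e)|}\le\frac2{b+1}.\tag{1}$$
Both facts remain true modulo $M=Nb+2$, since all coordinates involved lie in $[0,M)$.

In domain $i$, let factor $k$ be $(i,z_k)$ with $z_k$ uniform in $\mathbb Z_M^d$. Factor 1 also contains an independent variable $\omega$, which consists of a uniform ordering of $\mathbb Z_M^{md}$ and an independent uniform bit for each of its points. Let $f(z,\omega)$ be the bit of the first point of $z+S$.

The hypothesis $h$ represents factor $k$ by $z_k$. The hypothesis $h'$ represents it by $z_k$ plus the $i$-th unit vector. Both retain $\omega$ and use the head $f$, and both are invariant. On a combination $e$, they output $f(z,\omega)$ and $f(z+\chi_e,\omega)$.

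The first points of the two sets differ with probability equal to the left side of (1). Thus $D_e\le1/(b+1)$ for $e\in E$, while $D_t=1/2$. This gives $K(E)\ge b/2$.

With probability at least $1/2$, the two hypotheses agree on all of the at most $b/2$ examples. On this event, the learner returns the same predictor under both, and its two errors on $t$ sum to at least $1/2$. The larger of its two expected errors is therefore at least $1/8$. ∎

### A.2 Proof of Lemma 2

We first make the words in the first condition exact in coordinate $k$. By the second condition, every domain occurs in some training combination. Take the formula for coordinate $k$ of $W^{-1}a_{k,i}$, and replace each letter $a_{k,j}$ by an element $a_e$ with $e\in E$ and $e_k=j$. Append the result to $W$. This gives a training word $W_{k,i}$ of length at most $2B$. Its coordinate $k$ is $a_{k,i}$, and each other coordinate has a depth-one formula of length at most $2B$.

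Let $C_j=2d(2mB)^{J-j}$. We prove the following claim by descending induction on $j$: every element of any $F_k\subseteq G$ that has a depth-$j$ formula of length $n$ equals a training word of length at most $C_jn$.

*The case $j=J$.* Index the sets in the second condition as $S_p$, $p\in[c]^J$, repeating sets if necessary. Each letter of the unexpanded formula has an address $p\in[c]^J$, which records the entry that contains it at each level. Replace a letter with address $p$ by the corresponding training word for $S_p$. The result has length at most $2dn$ and is correct in coordinate $k$.

Every $l\ne k$ lies in some $S_p$. In coordinate $l$, all letters with that address become trivial. A commutator with a trivial entry is trivial. Working outwards one level at a time, we find that the whole formula is trivial in coordinate $l$.

*The case $j<J$.* Replace each letter $a_{k,i}$ by $W_{k,i}$. The result has length at most $2Bn$ and is correct in coordinate $k$. Each other coordinate has a formula of depth $j+1$ and length at most $2Bn$. By induction, we can cancel each of these without changing any other coordinate. The total length is at most
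$$2Bn+(m-1)\,C_{j+1}\,2Bn\le C_jn.$$

This proves the claim. A letter is a depth-zero formula of length one, so Lemma 1 gives $K(E)\le2mC_0+1\le5md(2mB)^J$. ∎

### A.3 Proof of Theorem 2

We apply Lemma 2 with $c=2$ and $J=\lceil\log(m-1)\rceil$.

*Sorting.* Suppose that $g\in F_k$ is a product of $n$ nontrivial powers of letters, with total length $n'$, and that every letter has exponent sum zero. We claim that $g$ has a depth-one formula of length at most $2nn'$. The first power $x$ has a later power $x'$ of the same letter, and
$$g=xyx'z=[x^{-1},y^{-1}]\;y\,(xx')\,z.$$
The commutator has length at most $2n'$. The remaining word has fewer powers, no greater length, and zero exponent sums. The claim follows by induction.

*The first condition.* Let $b=b(E)$. Let $t$ equal $i$ in position $k$ and $1$ elsewhere, so that $a_t=a_{k,i}$. Write $\chi_t=\sum_e\theta_e\chi_e$ with $|\theta_e|\le b$, and put $W=\prod_{e\ne o}a_e^{\theta_e}$. Each coordinate of $W^{-1}a_{k,i}$ has zero exponent sums, at most $N$ powers, and length at most $Nb$. We may therefore take $B=2N^2b$.

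*The second condition.* Fix $k\ne l$. Form a bipartite graph on the domains of these two factors, with an edge $(e_k,e_l)$ for each $e\in E$. For a connected component $V$, the function $\mathbb 1[(k,t_k)\in V]-\mathbb 1[(l,t_l)\in V]$ is linear in $\chi_t$ and vanishes on $E$. Since the height is finite, it vanishes for every $t$. Hence the graph is connected.

Take a path with edges $e^1,\dots,e^{2p}$, where $p<d$, from domain $i$ to domain $1$ of factor $k$. The word
$$a_{e^1}a_{e^2}^{-1}\cdots a_{e^{2p-1}}a_{e^{2p}}^{-1}$$
telescopes to $a_{k,i}$ in coordinate $k$ and to $1$ in coordinate $l$. The $m-1\le2^J$ singletons thus satisfy the second condition. ∎

### A.4 Proofs of Theorem 3 and Corollary 1

In domain $i$, augment factor $k$ with a variable $\tilde Z_k\sim q_{k,1}$ that is maximally coupled with $\phi_k(X_k)$, independently across factors. The hypothesis $\tilde h=f(\tilde Z_1,\dots,\tilde Z_m)$ is invariant on the augmented domains, and $D_e(h,\tilde h)\le\nu(\phi)$ for every $e$.

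Let $h^*$ be invariant and put $\lambda^*=\max_eR_e(h^*)$. Definition 2 applies to the augmented domains, so
$$R_t(h)\le\nu+D_t(\tilde h,h^*)+\lambda^*\le\nu+K\Big(\nu+\max_{e\in E}R_e(h)+\lambda^*\Big)+\lambda^*.$$
Taking the infimum over $h^*$ proves the theorem.

For the corollary, Theorem 1 shows that the height is finite, so every domain occurs in some training combination. Estimate each $q_{k,i}$ from the $n$ examples of one such combination. The expected error in total variation is at most $\frac12\sqrt{r/n}$. Let
$$\eta^2=\frac1n\left(r+\ln\frac{(2N+md)|\mathcal H|}{\delta}\right).$$
By the inequalities of Hoeffding and McDiarmid and a union bound, all training risks and all laws $q_{k,i}$ are estimated within $\eta$, for all $h\in\mathcal H$, with probability at least $1-\delta$.

The objective is then estimated within $3m\eta$. Its true value is $0$ at $h^*$, and hence at most $6m\eta$ at $\hat h$. Since $\lambda=0$, Theorem 3 gives $R_t(\hat h)\le6m(K+1)\eta\le\epsilon$. ∎

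### A.5 Proof of Lemma 3

Condition on $o$ and work modulo $\gamma_c$. The *cost* of an element is the least length of a training word congruent to it. We use two batches of draws.

*Most combinations have low cost.* Start with $Q=\{1\}$. When a draw $e$ has $a_e\notin Q^{-1}Q$, accept it and replace $Q$ by $Q\cup Qa_e$. This doubles $|Q|$, so fewer than $s$ draws are ever accepted. Every $e$ in $Z=\{e\in[d]^m:a_e\in Q^{-1}Q\}$ has $a_e$ of cost at most $2s$.

While $Z$ has density below $11/12$, each draw is accepted with probability above $1/12$. By the Chernoff bound, after $N_1\ge24s$ draws the density is at least $11/12$, except with probability $e^{-N_1/96}$.

*Most domains are good.* Call $(k,i)$ *good* if $\Pr(e\in Z\mid e_k=i)>1/2$ for uniform $e$. If $(k,i)$ and $(k,j)$ are good, there are $e,e'\in Z$ with $e_k=i$ and $e'_k=j$ that agree elsewhere. Hence $a_{k,i}a_{k,j}^{-1}$ has cost at most $4s$.

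The coordinates of $e$ are independent, so Bessel's inequality gives
$$\sum_k\operatorname{Var}\big(\Pr(e\in Z\mid e_k)\big)\le\operatorname{Var}(\mathbb 1_Z)\le\frac1{12}.$$
Each bad domain contributes at least $(5/12)^2/d$ to the left side. There are thus fewer than $d/2$ bad domains across all factors, and a uniform combination avoids them with probability above $1/2$. In particular, some $z\in Z$ has only good domains.

*The bad domains are repaired.* Fix a bad $(k,i)$. With probability at least $1/(2d)$, a fresh draw $e$ has $e_k=i$ and is good elsewhere. After $N_2$ further draws, every bad domain has such an $e$, except with probability $(d/2)e^{-N_2/(2d)}$. Since
$$a_ea_z^{-1}=\prod_la_{l,e_l}a_{l,z_l}^{-1},$$
the element $a_{k,i}a_{k,z_k}^{-1}$ has cost at most $1+2s+4s(m-1)\le4ms$.

This bound now holds for all $(k,i)$, including $i=1$. Therefore $a_{k,i}$ has cost at most $8ms$. Taking $N_1\ge\max\{24s,96\ln(2/\delta)\}$ and $N_2\ge2d\ln(d/\delta)$ completes the proof. ∎

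### A.6 Proof of Lemma 4

Let $\Phi(n)$ be the largest length of a shortest depth-one formula among elements of $\gamma_c$ of word length at most $n$. The *weight* $\mathrm{wt}(u)$ of a bracketing $u$ of letters is its number of entries. Its word length is at most $4^{\mathrm{wt}(u)}$. For a sequence $\sigma$ of $j$ letters, let $x_\sigma$ be their left-normed commutator.

We use three classical facts (Hall, 1959, Chapter 11; Magnus et al., 1966, Chapter 5).

- **Basis theorem.** Letters are *basic*, and basic commutators are totally ordered compatibly with weight. The commutator $[u,v]$ is basic if $u>v$ are basic and either $u$ is a letter or $u=[u',u'']$ with $u''\le v$. Every element of $F/\gamma_c$ is uniquely an ordered product of powers of the basic commutators of weight below $c$.
- **Magnus's theorem.** Send each letter $x$ to $\exp(X)$ in the algebra of noncommutative power series, and let $g_j$ be the degree-$j$ part of the image of $g$. For $g\in\gamma_j$, the parts of degree $1,\dots,j-1$ vanish. The map $g\mapsto g_j$ is an isomorphism from $\gamma_j/\gamma_{j+1}$ onto the integer span of the left-normed Lie brackets $[X_\sigma]$ of degree $j$, and it sends $x_\sigma$ to $[X_\sigma]$.
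- **Dynkin–Specht–Wever theorem.** A Lie polynomial $P$ of degree $j$, with coefficient $P_\sigma$ on the monomial $X_\sigma$, satisfies $jP=\sum_\sigma P_\sigma[X_\sigma]$.

**Step 1: a crude bound.** We show that
$$\Phi(n)\le(dn)^{O(c)}.\tag{2}$$
Start with a word of length at most $n$, and process the basic commutators $v$ of weight below $c$ in order. Let $n_v$ be the number of symbols $v^{\pm1}$ when $v$ is reached. Move them to the front of the unprocessed part of the word. Every other symbol $u$ becomes $u^{v^t}=v^{-t}uv^t$ for some $|t|\le n_v$.

Put $u_0=u$ and $u_{p+1}=[u_p,v]$. These are basic, because $u>v$ is a letter or was created at an earlier stage. The identity $u_p^v=u_pu_{p+1}$ shows, for either sign of $t$, that $u_p^{v^t}$ equals $u_p$ times $|t|$ factors of the form $(u_{p+1}^{v^{t'}})^{\pm1}$ with $|t'|\le|t|$. Expand in this way until the weight is at least $c$, and delete the factors of that weight.

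Each occurrence of $u$ creates at most $n_v^p$ occurrences of $u_p$. A basic commutator of weight above one is created from only one triple $(u,v,p)$. By induction, each basic commutator $u$ occurs at most $n^{\mathrm{wt}(u)}$ times. Deleted factors have weight below $2c$, and there are at most $(4d)^{2c}$ bracketings of such weight. The number of deletions and the length of every intermediate word are therefore at most $(dn)^{O(c)}$.

Deleting $y$ from $xyz$ extracts the factor $xyx^{-1}$. This is a $c$-fold commutator of words of length $(dn)^{O(c)}$, obtained by treating sub-brackets as entries and conjugating each entry. If the original word lies in $\gamma_c$, the final ordered product is empty by the basis theorem. This proves (2).

For an arbitrary word, the final exponents are at most $n^c$ in absolute value. Thus
$$\text{words of length at most }n\text{ take at most }(3n^c)^{(4d)^c}\text{ values modulo }\gamma_c.\tag{3}$$

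**Step 2: a norm.** On $\Gamma=F/\gamma_c$, define $\|g\|=\max_{1\le j<c}|g_j|_1^{1/j}$, where $|\cdot|_1$ is the sum of the absolute coefficients. Only the identity has norm zero. Letters and their inverses have norm one. Multiplying series gives $\|gg'\|\le\|g\|+\|g'\|$.

For $g\in\gamma_j$ and $t\ge1$, expand $g^t=\sum_p\binom tp(g-1)^p$. In degree $i$, only $p\le i/j$ contributes, and $i$ has at most $2^i$ compositions. Hence $\|g^t\|\le2t^{1/j}\|g\|$. In particular, for $\sigma$ of length $j$ and every integer $t$,
$$\|x_\sigma^t\|\le2\cdot4^j|t|^{1/j}.\tag{4}$$

We claim that an element $u$ with $\|u\|\le R$, where $R\ge1$, has a word of length at most $d^{O(c^3)}R^c$. Suppose first that $u\in\gamma_j$. Write $u_j$ as an integer combination of the $[X_\sigma]$ and reduce its coefficients modulo $j$. This gives
$$u_j=jP+\sum_\sigma s_\sigma[X_\sigma],\qquad0\le s_\sigma<j,$$
where $P$ is an integer Lie polynomial with $|P|_1\le R^j+(2d)^j$. By the Dynkin–Specht–Wever theorem, $u_j=\sum_\sigma t_\sigma[X_\sigma]$ with $t_\sigma=P_\sigma+s_\sigma$, and $|t_\sigma|\le(4dR)^j$.

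The element $u\prod_\sigma x_\sigma^{-t_\sigma}$ lies in $\gamma_{j+1}$, and by (4) its norm is at most $d^{O(c)}R$. Apply this step for $j=1,\dots,c-1$. All norms stay below $d^{O(c^2)}R$, so all exponents stay below $d^{O(c^3)}R^c$. This proves the claim.

**Step 3: rounding.** For an integer $q\ge2$, let $\tau$ be the endomorphism of $F$ that raises every letter to the power $q$. It multiplies $g_j$ by $q^j$. Hence $\|\tau(g)\|=q\|g\|$, and $\tau$ is injective on $\Gamma$.

Every $g\in\Gamma$ can be written as
$$g=\tau(u)\rho,\qquad\rho=\prod_{j<c}\ \prod_{|\sigma|=j}x_\sigma^{t_\sigma},\qquad0\le t_\sigma<q^j.\tag{5}$$
To see this, suppose that such an expression holds modulo $\gamma_j$. Modulo $\gamma_{j+1}$, its error is a central product of powers of the $x_\sigma$ with $|\sigma|=j$. Divide their exponents by $q^j$, absorb the quotients in $u$, and append the remainders to $\rho$.

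The word $\rho$ has length at most $(dq)^{O(c)}$, and (4) gives $\|\rho^{\pm1}\|\le d^{O(c)}q$.

**Step 4: recursion.** Let $g\in\gamma_c$ have length at most $n$, where $n\ge q$. Cut it into $p\le2n/q$ blocks $y_1,\dots,y_p$ of length at most $q$. Let $\rho_i$ be a remainder in (5) for the prefix $y_1\cdots y_i$, with $\rho_0=\rho_p=1$. In $\Gamma$,
$$\rho_{i-1}y_i\rho_i^{-1}=\tau(w_i)\quad\text{for some }w_i\text{ with }\|w_i\|\le d^{O(c)}.$$
By Step 2, we may choose each $w_i$ to be a word of length at most an integer $A=d^{O(c^3)}$ that does not depend on $q$. Now set $q=4A^2$.

In $F$, we have $\rho_{i-1}y_i\rho_i^{-1}=z_i\tau(w_i)$, where $z_i\in\gamma_c$ has length at most $d^{O(c^4)}$. By (2), each $z_i$ has a formula of length at most $d^{O(c^5)}$. Multiplying these identities expresses $g$ as a product of conjugates of $z_1,\dots,z_p$, followed by $\tau(g')$, where $g'=w_1\cdots w_p$.

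The conjugating words have length at most $2An$, so conjugation multiplies the length of a formula by at most $4An+1$. The word $g'$ has length at most $2An/q=n/\sqrt q$, and it lies in $\gamma_c$ because $\tau$ is injective on $\Gamma$. Applying $\tau$ multiplies the length of a formula by $q$. Thus, for some $A'=d^{O(c^5)}$,
$$\Phi(n)\le A'n^2+q\,\Phi(n/\sqrt q)\qquad(n\ge q).$$
By (2), we may also assume that $\Phi(n)\le A'$ for $1\le n<q$. Since $\sqrt q\ge2$, induction gives $\Phi(n)\le2A'n^3$. ∎

### A.7 Proof of Theorem 4

**(a)** Take $c=2$ and $s=\lceil4md\log(2m)\rceil$. Modulo $\gamma_2$, a product of at most $s$ elements $a_e$ is determined by its letter counts. With $x=s/(md)$, the number of values is at most
$$\binom{s+d}{d}^m\le\big(3(1+xm)\big)^{md}<2^s.$$
For the last inequality, note that at $x=4\log(2m)$ we have $2^x=16m^4>3(1+4m^2)\ge3(1+xm)$, and that $2^x/(1+xm)$ is increasing for $x\ge2$.

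By Lemma 3, with probability at least $1-\delta$, every letter is congruent modulo $\gamma_2$ to a training word of length at most $8ms$. The sorting argument of Appendix A.3 verifies the first condition of Lemma 2 with $B=2(8ms+1)^2$.

Comparing exponent sums shows that every $\chi_t-\chi_o$ is an integer combination of the vectors $\chi_e-\chi_o$ with $e\in E$. The height is therefore finite, and Appendix A.3 verifies the second condition with $J=\lceil\log(m-1)\rceil$. Lemma 2 gives $K(E)\le(md)^{O(\log m)}$.

**(b)** Fix $d$, let $m$ be sufficiently large, and put
$$c=\lfloor(\log_dm)^{1/5}\rfloor,\qquad s=\lceil m(4d)^c\log^3m\rceil=m^{1+o(1)}.$$
By (3), products of at most $s$ elements $a_e$ take at most $(3s^c)^{m(4d)^c}<2^s$ values modulo $\gamma_c$. Apply Lemma 3 with $\delta=1/m$. This requires $N\ge N_0$ for some $N_0=m^{1+o(1)}$, which we take larger than $m$.

For every letter, we obtain a training word $W$ of length at most $8ms$ such that each coordinate of $W^{-1}a_{k,i}$ lies in $\gamma_c$. Since $d^{c^5}\le m$, Lemma 4 verifies the first condition of Lemma 2 with
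$$B=d^{O(c^5)}(8ms+1)^3=m^{O(1)}.$$

For the second condition, consider the draws after $o$. By the Chernoff bound, with probability $1-o(1)$, every domain of every factor appears in at least $c^6$ of them.

Fix $k$ and condition on the $k$-th coordinates of these draws. If each value appears at least $c^6$ times, form $c^6$ disjoint groups $\{e^1,\dots,e^d\}$ with $e^i_k=i$. For each group, let $S$ be the set of factors $l\ne k$ on which all its members agree. The word $a_{e^i}a_{e^1}^{-1}$ has length two, equals $a_{k,i}$ in coordinate $k$, and is trivial on $S$.

A given $l\ne k$ belongs to $S$ with probability $d^{1-d}$, independently across groups. The probability that some pair $(k,l)$ is left uncovered is therefore at most
$$o(1)+m^2\exp(-c^6d^{1-d})=o(1),$$
because $c^6/\log m\to\infty$. The second condition thus holds with $J=6$.

By a union bound and Lemma 2, with probability $1-o(1)$ we have $K(E)\le5md(2mB)^6\le m^C$ for an absolute constant $C$. ∎
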